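\documentclass[twoside]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Boundary feedback stabilization of a string
by small piecewise constant variations of the delay,
for every non-integer gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arbitrarily small change of the delay in a feedback loop can make a
vibrating system unstable. We prove a converse for a homogeneous string
that has one fixed end and is controlled at the other end by a purely
delayed velocity feedback with a constant dimensionless gain $f$.

Let an interval $[d_1,d_2]$ with $0<d_1<d_2$ be given, however short.
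We show that the string can be exponentially stabilized by a piecewise
constant delay with values in this interval if and only if $f$ is not an
integer. There is no condition on the sign or the size of $f$, and no
resonance condition on the interval. The stabilizing delay is periodic.
It depends on $f$ and on the interval, but not on the initial state.
It may switch very fast, and it has to be realized exactly.
\end{abstract}

{Key Words: wave equation, boundary feedback, feedback with delay,
switching delay, exponential stability, difference equation, Pisot number.}

AMS Subject Classification{ 93D15, 35L05, 93C23, 93C30}

\section{Introduction}

Datko, Lagnese and Polis \cite{DLP} discovered that the boundary damping of
a string can be ruined by an arbitrarily small delay. This is a general
feature of vibrating systems, see \cite{Da,LRW}. It is therefore natural to
ask which gains $f$ and which delays $\delta$ make the law
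\begin{equation}\label{law}
v_x(t,L)=\frac{f}{c}\,v_t(t-\delta(t),L)
\end{equation}
stabilizing for a string of length $L$ and wave speed $c$.

The known positive answers rely on resonance. Gugat \cite{Gu} obtained
exponential decay for the constant delay $2L/c$, and in \cite{ACS} this is
proved for all $f\in(0,1)$. Gugat and Tucsnak \cite{GT} treated the
multiples of $4L/c$ with small negative gains. They also introduced
piecewise constant delays in (\ref{law}) and found small gains that tolerate
arbitrary switching between $4L/c$ and $8L/c$. Wang, Guo and Krstic
\cite{WGK} studied all delays $2kL/c$, $k\in\{1,2,\dots\}$. Zhou, Feng and
Wang \cite[Remark 8]{ZFW} state that no other constant delay is stabilizing,
and that for the delay $2kL/c$ the stabilizing gains are given by
$0<(-1)^{k+1}f<\tan(\pi/(4k))$.

In this paper we take the piecewise constant delay of \cite{GT} as the
object to be designed, and we determine all the cases in which this
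succeeds:
\begin{quote}
{\em For every interval $[d_1,d_2]$ with $0<d_1<d_2$, a piecewise constant
delay with values in $[d_1,d_2]$ that makes {\rm(\ref{law})} exponentially
stabilizing exists if and only if $f$ is not an integer.}
\end{quote}
Thus for a non-integer gain, every positive constant delay is a uniform
limit of stabilizing delays, however unstable the system with the constant
delay is. For example, the gain $f=100.5$ is stabilizing with a suitable
delay that stays within one percent of $L/c$, while the gain $f=100$ is not
stabilizing with any piecewise constant delay. In contrast to the result on
arbitrary switching in \cite{GT}, ours concerns one particular periodic
switching sequence.

Earlier work on delays that vary in time uses other mechanisms. In
\cite{NVF} an undelayed damping dominates the delayed term, and in
\cite{ANP} delayed and undelayed feedbacks alternate. Stability criteria for
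difference equations with switching coefficients or with a time-dependent
delay are given in \cite{CMS,MM}. For ordinary differential equations it is
known that a fast modulation of the delay can enlarge the set of stabilizing
gains, because it acts like a distributed delay \cite{MVN,GJUS}. Averaging
cannot explain our result, since an eigenvalue with positive real part
persists if a constant delay is replaced by a sufficiently concentrated
distribution.

We proceed as follows. The time axis is divided into interlaced lanes. On
each lane the string obeys the same finite recursion, and small changes of
the delay decide which lane is fed back into which. One lane serves as a
reference. The deviations of the other lanes from it behave like memory
cells, and we use them to compute a prediction of the reference and to
cancel it. There are two main difficulties. The computation has to be faster
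than the instability, and afterwards the cells have to be erased by the same
feedback law. Commutators of elementary matrices are used as in the register
computations of \cite{BC}. The principle that a small determinant and
sufficient mixing yield contracting matrix products is familiar from the
lower spectral radius, see \cite{BM}. The only non-elementary result that we
quote is a theorem of D.-J.~Feng \cite{Fe} on polynomials with bounded
integer coefficients.

The system is defined in Section \ref{system}. In Section \ref{well} we
solve it and reduce it to a vector recursion. Section \ref{operations} shows
how the deviations can be erased. The stabilization result is Theorem
\ref{main} in Section \ref{piece}, and the obstruction for integer gains is
Theorem \ref{obstruction} in Section \ref{integer}.

\section{The System}
\label{system}

Let $L>0$, $c>0$, $f\in\R$ and $0<d_1<d_2$. Let
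$\delta:[0,\infty)\to[d_1,d_2]$ be piecewise constant, with finitely many
jumps in each bounded interval. For an initial state in
\[
B=\{(y_0,y_1)\in H^1(0,L)\times L^2(0,L):\ y_0(0)=0\}
\]
the system ${\bf S}$ is given by
\begin{align}
&v(0,x)=y_0(x),\quad v_t(0,x)=y_1(x), && x\in(0,L),\label{s1}\\
&v_{tt}(t,x)=c^2v_{xx}(t,x), && t>0,\ x\in(0,L),\label{s2}\\
&v(t,0)=0, && t>0,\label{s3}\\
&v_x(t,L)=0, && t\in(0,d_2),\label{s4}\\
&v_x(t,L)=\frac fc\,v_t(t-\delta(t),L), && t>d_2.\label{s5}
\end{align}
Its energy is
\[
E(t)=\frac12\int_0^L v_x(t,x)^2+\frac1{c^2}\,v_t(t,x)^2\,dx .
\]
We call ${\bf S}$ {\em exponentially stable} if there are $C_0,\lambda_0>0$
such that $E(t)\le C_0e^{-\lambda_0t}E(0)$ for all $t\ge0$ and all initial
states in $B$.

A rescaling of $x$ and $t$ does not change $f$. In what follows we therefore
take $L=c=1$.

\section{Well-posedness of the system ${\bf S}$}
\label{well}

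As in \cite{Gu,GT}, the solution is obtained from d'Alembert's formula.

\begin{theorem}\label{solution}
Let $(y_0,y_1)\in B$. Put $a(-1\pm x)=\frac12(y_0'(x)\pm y_1(x))$ for
$x\in(0,1)$, put $a(t)=-a(t-2)$ for $t\in(0,d_2)$, and for $t>d_2$ put
\begin{equation}\label{rec}
a(t)=-a(t-2)+f\,\big[a(t-\delta(t))-a(t-\delta(t)-2)\big].
\end{equation}
Then $a\in L^2_{loc}([-2,\infty))$, and
\begin{equation}\label{dalembert}
v(t,x)=\int_{t-1-x}^{t-1+x}a(t')\,dt'
\end{equation}
is the unique solution of ${\bf S}$ in
$C([0,\infty);H^1(0,1))\cap C^1([0,\infty);L^2(0,1))$. Its energy is
\begin{equation}\label{energy}
E(t)=\int_{t-2}^{t}a(t')^2\,dt'.
\end{equation}
\end{theorem}

{\bf Proof.}
The solutions of (\ref{s2}), (\ref{s3}) in this class are exactly the
functions (\ref{dalembert}) with $a\in L^2_{loc}([-2,\infty))$. They satisfy
\[
v_x(t,x)=a(t-1+x)+a(t-1-x),\qquad v_t(t,x)=a(t-1+x)-a(t-1-x).
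\]
These formulas define the traces at $x=1$ and give (\ref{energy}). They also
show that (\ref{s1}), (\ref{s4}) and (\ref{s5}) are equivalent to the three
equations for $a$. These equations determine $a$ in steps of length
$\min\{2,d_1\}$. In each step only finitely many translates of the known
part of $a$ occur, so $a$ remains square integrable.
\eop

\subsection{Reduction to a vector recursion}

From here to the end of Section \ref{piece} we assume that $f\notin\Z$.
All vectors carry the maximum norm, and matrices and linear forms carry the
induced norms.

If $2f$ and $2f^2=(2f)^2/2$ were both integers, then $2f$ would be even.
Hence we can fix a non-integer $\vartheta\in\{2f,2f^2\}$. We shall use the
following fact twice:
\begin{equation}\label{prime}
\mbox{if $x\in\R\setminus\Z$, then $x^Q\in\Z$ for at most one prime $Q$.}
\end{equation}
Indeed, two such primes would make $x$ rational, and hence an integer.

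Choose an odd prime $Q$ with $\vartheta^Q\notin\Z$ and put $h=2/Q$. We take
$Q$ so large that four consecutive integers $P$ satisfy
\begin{equation}\label{window}
[(P-1)h,\,(P+2)h]\subset[d_1,d_2].
\end{equation}
Among them we choose one that is not divisible by $Q$ and for which
\begin{equation}\label{gamma}
\gamma:=(-1)^Pf^Q<0 .
\end{equation}
Put $n=P+Q$. Note that the ring $\Z[\vartheta^Q]$ is dense in $\R$, because
it contains a point of $(0,1)$.

Let $N\ge1$ and $h'=h/(N+1)$. For $t_0\in[0,h')$ and $i\in\{0,\dots,N\}$
define
\[
a^i_k=a(d_2+kh+ih'+t_0),\qquad k\ge-n-1 .
\]
We call $i$ a {\em lane} and $k$ a {\em time}. A {\em schedule} assigns to
each time $k\ge0$ and each lane $i$ a pair $(i',D)$, where $i'$ is a lane
and $D\in\{P,P+1\}$. It defines the delay
\[
\delta(t)=Dh+(i-i')h'\qquad\mbox{for }t\in d_2+kh+ih'+[0,h').
\]
By (\ref{window}) the values of $\delta$ lie in $[d_1,d_2]$. For each $t_0$,
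equation (\ref{rec}) becomes
\begin{equation}\label{vector}
a^i_k=-a^i_{k-Q}+f\,\big(a^{i'}_{k-D}-a^{i'}_{k-D-Q}\big).
\end{equation}
A schedule that is periodic in $k$ gives a periodic delay, which we extend
periodically to $[0,d_2)$.

\begin{lemma}\label{reduction}
Suppose that for some $N$ and some periodic schedule all solutions of
(\ref{vector}) tend to zero. Then ${\bf S}$ is exponentially stable with the
corresponding delay, for $f$ and for all gains sufficiently close to $f$.
\end{lemma}

{\bf Proof.}
The monodromy matrix of (\ref{vector}) has spectral radius less than one,
and this persists for nearby gains. Hence there are $C,\lambda>0$,
independent of $t_0$, such that
\[
\sum_i|a_k^i|^2\le Ce^{-\lambda k}\sum_{l=-n-1}^{-1}\sum_i|a^i_l|^2,
\qquad k\ge0 .
\]
Integrate over $t_0\in[0,h')$. On the right-hand side only values of $a$ in
$(-2,d_2)$ occur, where $|a|$ has period $2$. So the integral of the double
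sum is at most a constant times $E(0)$, and (\ref{energy}) gives the
assertion.
\eop

\subsection{The characteristic polynomial}

Write $r_k=a^0_k$. If lane $0$ uses the pair $(0,P)$, then
\begin{equation}\label{free}
r_k=-r_{k-Q}+f\,(r_{k-P}-r_{k-P-Q}).
\end{equation}
With $R_k=(r_{k-n},\dots,r_{k-1})^T$ this reads $R_{k+1}=AR_k$, where $A$ is
the companion matrix of
\[
p_f(\lambda)=\lambda^{P+Q}+\lambda^P-f\lambda^Q+f .
\]
The polynomials studied in \cite{GT} have this form with $Q=1$ and $P$ even.
We do not need the roots of $p_f$ to lie in the unit disc. Instead we
compare them with the growth of signals in an open chain of lanes. Define
\[
\Phi(\zeta)=f\zeta^P\,\frac{1-\zeta^Q}{1+\zeta^Q},\qquad
\Phi(\zeta)^m=\sum_{k\ge m}\phi_{m,k}\,\zeta^k\quad(m\ge1,\ |\zeta|<1).
\]

\begin{lemma}\label{gap}
There is a number $\rho>1$, larger than the spectral radius of $A$, such
that $\sup_{m,k}|\phi_{m,k}|\,\rho^{-k}=\infty$.
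\end{lemma}

{\bf Proof.}
The function $\Psi(\zeta)=|f|\zeta^P(1+\zeta^Q)/(1-\zeta^Q)$ increases
strictly from $0$ to $\infty$ on $[0,1)$. Let $\Psi(\zeta_*)=1$ with
$\zeta_*\in(0,1)$. Suppose that $p_f$ has a root $1/\zeta$ with
$|\zeta|\le\zeta_*$. Then
\[
1=\Phi(\zeta)\le\Psi(|\zeta|)\le1 .
\]
Equality forces $\zeta^Q$ to be real and negative, and then $f\zeta^P>0$.
But $(f\zeta^P)^Q=\gamma|\zeta|^{PQ}<0$ by (\ref{gamma}). So the spectral
radius of $A$ is less than $1/\zeta_*$, and we can choose
$\rho\in(1,1/\zeta_*)$ above it.

Let $\zeta\in(\zeta_*,1/\rho)$. The Taylor coefficients of $\Psi^m$ are the
numbers $|\phi_{m,k}|$. Hence
$\sum_{m,k}|\phi_{m,k}|\zeta^k=\sum_m\Psi(\zeta)^m=\infty$. An estimate
$|\phi_{m,k}|\le C\rho^k$ would bound this sum by
$C\sum_kk(\rho\zeta)^k<\infty$.
\eop

The difference between the two values of $D$ is measured by
\begin{equation}\label{ek}
e_k=f\,(r_{k-P-1}-r_{k-P-1-Q})-f\,(r_{k-P}-r_{k-P-Q}).
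\end{equation}

\begin{lemma}\label{observable}
For the solutions of (\ref{free}), the linear map
$R_0\mapsto(e_1,\dots,e_n)^T$ is invertible.
\end{lemma}

{\bf Proof.}
Its matrix is $f(A^Q-I)(I-A)$. If $\lambda^Q=1$, then
$p_f(\lambda)=2\lambda^P\ne0$, so $\lambda$ is not an eigenvalue of $A$.
\eop

\section{Operations on the deviations from lane $0$}
\label{operations}

\subsection{Sites and links}

Put $\eps_k=(-1)^{\lfloor k/Q\rfloor}$ and $b^i_k=\eps_k(a^i_k-r_k)$.
A {\em site} is a pair $s=(i,j)$ of a lane $i\ge1$ and a {\em phase}
$j\in\Z/Q\Z$. It is visited at the times $k\equiv j\pmod Q$. We call
$b^i_{k-Q}$ its {\em content} before the visit at time $k$, and $b_k^i$ its
content after that visit.

Unless stated otherwise, all lanes use the pair $(0,P)$. Then (\ref{free})
holds and no content changes. We use three kinds of exceptions. Their effect
is found by subtracting the equation (\ref{vector}) of lane $0$ from that of
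lane $i$.

\begin{itemize}
\item A {\em link} of length $D$: at time $k$ a lane $i\ge1$ uses $(i',D)$
with $i'\ge1$. Then
\begin{equation}\label{link}
b^i_k=b^i_{k-Q}
+\eps_k\eps_{k-D}\,f\,\big(b^{i'}_{k-D-Q}+b^{i'}_{k-D}\big)
+(D-P)\,\eps_ke_k .
\end{equation}
We say that the link {\em reads} a site at time $k-D$ and {\em writes} to a
site at time $k$. What it reads is the sum of the contents before and after
the visit.

\item A {\em probe}: at time $k$ a lane $i\ge1$ uses $(0,P+1)$. Then
$b^i_k=b^i_{k-Q}+\eps_ke_k$.

\item A {\em broadcast}: at time $k$ all lanes, including lane $0$, use the
same pair $(i',P)$ with $i'\ge1$. No content changes, and the right-hand
side of (\ref{free}) receives the additional term
\begin{equation}\label{broadcast}
g_k=\eps_{k-P}\,f\,\big(b^{i'}_{k-P-Q}+b^{i'}_{k-P}\big).
\end{equation}
\end{itemize}

Links and probes do not affect $r$. Any number of links may read a site at
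the same visit, but at most one may write to it.

An {\em operation} of duration $\tau$, where $\tau$ is a multiple of $2Q$, is
a set of links that read and write at times in $[0,\tau)$. It can be shifted
in time by any multiple of $2Q$. It maps the vector $b$ of contents to $Gb$
plus a linear function of the numbers $e_k$ at its writing times. We call
$G$ its {\em matrix}. If all links have length $P$, the second term is
absent.

The number $f_j=\eps_j\eps_{j+P}f\in\{f,-f\}$ depends only on the phase $j$,
and
\begin{equation}\label{cycle}
f_jf_{j+P}\cdots f_{j+(Q-1)P}=\gamma .
\end{equation}
Let $s,s',s''$ be sites of the phases $j$, $j+P$, $j+2P$. Let $U_{s's}$ be
the matrix whose only non-zero entry is a $1$ in row $s'$ and column $s$.
A {\em transfer} from $s$ to $s'$ is a single link of length $P$. Its matrix
is $I+2f_jU_{s's}$. A {\em relay} consists of two links $s\to s'\to s''$ of
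length $P$, where the second reads at the time at which the first writes. By
(\ref{link}) it adds $2f_jb_s$ to $b_{s'}$ and
$2f_{j+P}b_{s'}+2f_jf_{j+P}b_s$ to $b_{s''}$. Hence its matrix is
\begin{equation}\label{relay}
(I+2f_jU_{s's})\,(I+2f_{j+P}U_{s''s'})\,(I+2f_jf_{j+P}U_{s''s}).
\end{equation}

The signs in these matrices are dictated by the phases, so we cannot undo a
transfer by subtraction. With enough lanes we can nevertheless approximate
any linear form.

\begin{lemma}\label{storage}
Let $V$ be a real vector space of finite dimension and let $z\in V$ be
unknown. Suppose that we have arbitrarily many copies of a finite set of
lanes, that in each copy the site $s$ holds $\ell_s(z)$, and that the linear
forms $\ell_s$ span the dual space $V'$. Let $\ell\in V'$, $\eta>0$ and a
phase $j$ be given. Then there is a finite sequence of transfers and relays,
independent of $z$, after which a site of phase $j$ holds $\tilde\ell(z)$
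with $\|\tilde\ell-\ell\|<\eta$.
\end{lemma}

{\bf Proof.}
Consider the forms that such sequences can add to an extra site of phase $j$
without reading it, and let $I_j$ be the closure of this set. It suffices to
show that $I_j=V'$. Since we can work on disjoint sets of copies, $I_j$ is
an additive semigroup. It contains $0$. As the extra site we may take the
site $s$ of a further copy and read it afterwards. So for $\iota\in I_j$ and
sites $s,s'$ of the phases $j$, $j+P$ we have
\begin{equation}\label{step}
2f_j(\ell_s+\iota)\in I_{j+P},\qquad
2f_{j+P}\ell_{s'}+2f_jf_{j+P}(\ell_s+\iota)\in I_{j+2P}.
\end{equation}

Let $K_j$ be the closed convex cone generated by $I_j$. The choice $\iota=0$
gives $f_j\ell_s\in K_{j+P}$. Replacing $\iota$ by large multiples gives
$f_jK_j\subset K_{j+P}$. By (\ref{cycle}) we get $\gamma K_j\subset K_j$.
Since $\gamma<0$, each $K_j$ is a linear subspace. Since $P$ generates
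$\Z/Q\Z$, these subspaces coincide. They contain all $\ell_s$, so $K_j=V'$.

A dense convex subset of $V'$ equals $V'$. Hence for $\iota\in I_j$ we can
write $-\iota=\sum_lt_l\iota_l$ with finitely many $t_l\ge0$ and
$\iota_l\in I_j$. By Dirichlet's approximation theorem there are integers
$q\ge1$ and $p_l\ge0$ for which all $|qt_l-p_l|$ are arbitrarily small. Then
$(q-1)\iota+\sum_lp_l\iota_l\in I_j$ is arbitrarily close to $-\iota$. Thus
$I_j$ is a group.

Taking differences in (\ref{step}) now yields $2fI_j\subset I_{j+P}$ and
$2f^2I_j\subset I_{j+2P}$. Therefore $\vartheta^QI_j\subset I_j$. So $I_j$
is a closed module over the dense ring $\Z[\vartheta^Q]$, that is, a linear
subspace. Hence $I_j=K_j=V'$.
\eop

\subsection{An operation that reduces volume}

Transfers and relays have determinant one, so they alone cannot erase the
contents. We now construct an operation whose determinant has modulus less
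than one. For $\beta>0$ and an integer $H\ge1$ let $\Lambda_H$ be the set of
the finite sums $\sum_{l\ge0}\omega_l\beta^l$ with integers
$|\omega_l|\le H$. A Pisot number is a real algebraic integer greater than
one whose other conjugates have modulus less than one. We use the following
result, see \cite[Theorem 1.2]{Fe}: {\em if $1<\beta<H+1$ and $\beta$ is not
a Pisot number, then $\Lambda_H$ is dense in $\R$.}

\begin{lemma}\label{tridiagonal}
Let $\beta>0$, $\beta\notin\Z$. There is an $H$ such that for every
sufficiently large integer $\nu$ some tridiagonal matrix $Y$ with entries in
$\Lambda_H$ satisfies $|\det(I+8\beta^\nu Y)|<1$.
\end{lemma}

{\bf Proof.}
Put $\mu=8\beta^\nu$ with $\nu\ge1$. If $\beta<1$, take the $1\times1$ matrix
$Y=(-1)$. If $\beta>1$ is not a Pisot number, the quoted theorem provides a
suitable $1\times1$ matrix.

Now let $\beta$ be a Pisot number. It is irrational, so ${\cal O}=\Z[\beta]$
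is dense in $\R$. For $x\in{\cal O}$ let $x^*$ be the vector of its images
under the embeddings other than the identity, with one embedding from each
complex conjugate pair. It lies in a product $\mathbb K$ of copies of $\R$
and $\mathbb C$, and the points $(x,x^*)$ form a lattice in
$\R\times\mathbb K$. We need three facts.

(i) {\em The points $x^*$ are dense in $\mathbb K$.} Indeed, every point of
$\mathbb K$ is within a fixed distance of this set, and the set is mapped
into itself by multiplication with $\beta^*$, which is an invertible
contraction.

(ii) {\em There is an $H$ such that $\Lambda_H$ contains all $x\in{\cal O}$
with $\|x^*\|\le1$.} By the greedy expansion in base $\beta$, every real
number is within distance $1$ of a point $z\in\Lambda_{\lfloor\beta\rfloor}$,
and $z^*$ is bounded uniformly in $z$. For $\|x^*\|\le1$ the remainder $x-z$
therefore lies in a fixed finite subset of ${\cal O}$, and (ii) follows.

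(iii) {\em There is a $C_1$, depending on $\mu$, such that every real number
has distance less than $1/\mu$ from some $\xi\in{\cal O}$ with
$\|\xi^*\|\le C_1$.} To see this, add to $z$ a point from a finite subset of
${\cal O}$ that is sufficiently dense in $[-1,1]$.

By (i) and (ii) there is $p\in\Lambda_H$ such that all components of
$(1+\mu p)^*$ have modulus greater than $1$. Let $q$ be a power of $\beta$ so
high that these moduli exceed $1+\|(\mu^2q)^*\|$. Define
\[
\Delta_{-1}=0,\qquad\Delta_0=1,\qquad
\Delta_m=(1+\mu p)\Delta_{m-1}-\mu^2q\,\Delta_{m-2}.
\]
By induction, the modulus of each component of $\Delta_m^*$ grows at least
geometrically. Fix $m\ge1$ such that all these moduli exceed $C_1$, and put
$u=\Delta_m$, $w=\mu\Delta_{m-1}$.

Suppose that a maximal ideal of ${\cal O}$ contains $u$ and $w$. Since
$u\equiv1\pmod\mu$, it contains neither $\mu$ nor $\beta$. Hence it contains
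$\Delta_{m-1}$, and by the recursion also $\Delta_{m-2},\dots,\Delta_0=1$,
which is impossible. So $u{\cal O}+w{\cal O}={\cal O}$.

Choose $\xi$ as in (iii) with $|u+\mu\xi|<1$, and solve $xu-yw=\xi$ in
${\cal O}$. We may replace $(x,y)$ by $(x+zw,y+zu)$ with any $z\in{\cal O}$.
By (i) we can thus bring $y^*$ arbitrarily close to $0$. Then $x^*$ is close
to the componentwise quotient $\xi^*/u^*$, whose norm is less than $1$. By
(ii) we obtain a solution with $x,y\in\Lambda_H$. Let $Y$ have order $m+1$,
diagonal $(p,\dots,p,x)$, superdiagonal $(1,\dots,1)$ and subdiagonal
$(q,\dots,q,y)$. Then
\[
\det(I+\mu Y)=(1+\mu x)\Delta_m-\mu^2y\,\Delta_{m-1}=u+\mu\xi ,
\]
and this has modulus less than one.
\eop

\begin{lemma}\label{volume}
There is an operation whose matrix $G$ satisfies $|\det G|<1$.
\end{lemma}

{\bf Proof.}
By (\ref{prime}) there is a prime $\kappa>4Q$ with
$\beta=|f|^\kappa\notin\Z$. Take $H$, $\nu\ge H+P+3$ and $Y$ as in Lemma
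\ref{tridiagonal}, and write
\[
\beta^\nu Y_{ii'}=\sum_{l\ge\nu}\omega_{ii'l}\,\beta^l,\qquad
|\omega_{ii'l}|\le H,
\]
with $\omega_{ii'l}=0$ for $|i-i'|>1$. To each row $i$ of $Y$ we assign a
site $o_i$ of phase $0$. For each non-zero digit $\omega=\omega_{ii'l}$ we
put $m=l\kappa$, take sites $s_1,\dots,s_{m-1}$ in new lanes, and use the
following links.
\begin{itemize}
\item[(a)] A chain $o_{i'}\to s_1\to\dots\to s_{m-2}$. The first link reads
at time $0$, and each further link reads when its predecessor writes. By the
choice of the lengths, the last writing time $k_*$ can be any integer in
$[(m-2)P,(m-2)(P+1)]$. We require $k_*\equiv-2P\pmod Q$. Since $m-2\ge2Q$,
both values of $\eps_{k_*}$ remain possible.
\item[(b)] $|\omega|$ links of length $P$ from $s_{m-2}$ to $s_{m-1}$, which
read at distinct visits in $[(3l+2)Q,(3l+2+H)Q)$. These visits precede $k_*$,
because $k_*\ge4lQ-2$ and $l\ge H+3$.
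\item[(c)] One link of length $P$ from $s_{m-1}$ to $o_i$, which writes at
time $(3l+i'-i)Q>P$. It reads before any link in (b) writes.
\end{itemize}
For fixed $i$ the writing times in (c) are distinct, so this is an
operation.

Split its matrix into blocks $G_{11},G_{12},G_{21},G_{22}$, where the index
$1$ refers to the sites $o_i$. These sites are read only at time $0$. If they
start with content zero, each other site is influenced only by its
predecessors in its own chain. So $G_{22}$ is triangular with unit diagonal,
and
\[
\det G=\det(G_{11}-G_{12}G_{22}^{-1}G_{21}).
\]
This Schur complement is the map on the sites $o_i$ that results from
(\ref{link}) with $e_k=0$ if all the other sites {\em end} with content
zero.

In that situation, a site whose total increment is $\iota$ starts with
content $-\iota$. A link in (a) therefore reads $-\iota$ from it, and a link
in (b) or (c) reads $-2\iota$. Let $o_{i'}$ start with content $z$. The
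first link in (a) reads $2z$, so the increment of $s_{m-2}$ is
$2(-1)^{m-3}\eps_{k_*}f^{m-2}z$. The links (b) multiply this by
$-2|\omega|f_{-2P}$, and the link (c) multiplies it by $-2f_{-P}$. With the
right choice of $\eps_{k_*}$, the site $o_i$ thus receives
$8\omega|f|^mz=8\omega\beta^lz$. Summing over the digits, we see that the
Schur complement is $I+8\beta^\nu Y$.
\eop

\subsection{Erasing the contents}

Fix $N_0\ge2$ such that the operation of Lemma \ref{volume} fits into $N_0$
lanes. A set of $N_0$ lanes is called a {\em unit}. Its contents form a
vector in $X=\R^{N_0Q}$. A {\em step} is a transfer, a relay or the
operation of Lemma \ref{volume}, or the simultaneous execution of one of
these in several units. We give all steps the same duration $\tau_0$, which
does not depend on the number of units.

First we show that a contraction would be available if transfers could be
inverted.

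\begin{lemma}\label{signed}
Let ${\cal G}$ be the semigroup generated by the matrices of the steps on
one unit and by the inverses of the transfer matrices. Then ${\cal G}$
contains a matrix $W$ with $\|W\|\le1/2$.
\end{lemma}

{\bf Proof.}
For sites $s\ne s'$ consider the additive group
\[
{\cal R}_{s's}=\{t\in\R:\ I+tU_{s's}\in{\cal G}\mbox{ and }
I-tU_{s's}\in{\cal G}\}.
\]
For distinct $s,s',s''$, the commutator of $I+t'U_{s''s'}$ and $I+tU_{s's}$
is $I+t'tU_{s''s}$. Hence
${\cal R}_{s''s'}{\cal R}_{s's}\subset{\cal R}_{s''s}$.

If the phase advances by $P$ from $s$ to $s'$, then $2f\in{\cal R}_{s's}$.
If it advances by $2P$ from $s$ to $s''$, then $4f^2\in{\cal R}_{s''s}$, and
by (\ref{relay}) one of the matrices $I\pm2f^2U_{s''s}$ is in ${\cal G}$.
Thus both are, and $2f^2\in{\cal R}_{s''s}$.

Now let $s\ne s'$ be arbitrary, with phase difference $kP$, $1\le k\le Q$.
For each $l\ge0$ we can go from $s$ to $s'$ by $k$ moves that contribute the
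factor $2f$ and $lQ$ moves that contribute the factor $\vartheta$. Since
$N_0\ge2$, we can avoid returning to $s$. So ${\cal R}_{s's}$ contains the
dense set $(2f)^k\Z[\vartheta^Q]$. It follows that the closure of ${\cal G}$
contains $SL(X)$.

Let $G\in{\cal G}$ be the matrix from Lemma \ref{volume}. There is
$S\in SL(X)$ with $\|SG^2\|<1$: if $G$ is invertible, make $SG^2$ a multiple
of $I$, and otherwise let $S$ contract the range of $G$ sufficiently. Hence
${\cal G}$ contains a matrix of norm less than one, and we take a power of
it.
\eop

With many units we shall imitate the inverse transfers, up to a large error
that is the same in all units. The next lemma removes such an error at an
exponential rate, while its norm grows only linearly.

\begin{lemma}\label{common}
There are $M$ and $C$ such that for each $m\ge1$ some finite sequence of
transfers and relays on $mM$ units has a matrix $F_m$ with
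\[
\|F_m\|\le Cm,\qquad\|F_m(z,\dots,z)\|\le C\,(3/4)^m\|z\|\quad(z\in X).
\]
\end{lemma}

{\bf Proof.}
Suppose first that all units hold the same vector $z$. We apply Lemma
\ref{storage} with $V=X$ several times, on disjoint sets of units. In this
way we store, for each phase, finitely many forms whose convex hull contains
$0$ in its interior and whose norms add up to less than $1/(8|f|)$. This
takes a fixed number $M$ of units, which we call a {\em batch}. Let $F$ be
the matrix of this preparation.

Every form is a combination with non-negative coefficients of the stored
forms of phase $j$, multiplied by $2f_j$. If the coefficients are rounded
down to integers, the error is at most $1/4$. So for every matrix $\Theta$
on $X$, repeated transfers out of a prepared batch can add
$\widetilde\Theta z$ to any other unit, where
$\|\widetilde\Theta-\Theta\|\le1/4$. The number of transfers is bounded in
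terms of $\|\Theta\|$, and they do not change the batch. Fix such transfers
for $\Theta=-I/2$ and put $Z=I+\widetilde\Theta$. Then $\|Z\|\le3/4$ and
$\|Z^{-1}\|\le4$.

We use $m$ batches in $m$ rounds. Let $z_i=Z^{i-1}z$ and
$C_2=\max\{1,4\|F\|\}$. We maintain the following property. Before round
$i$, all units of the batches $i,\dots,m$ hold $z_i$, and each earlier unit
holds $Sz_i$ with a matrix $S$ that depends on the unit and on $i$ and
satisfies $\|S\|\le C_2$.

In round $i$ we prepare batch $i$. We use it to add $(Z-I)z_i$ to each later
unit, by the fixed transfers, and to add an approximation of $-Sz_i$ to each
earlier unit. Now the later units hold $z_{i+1}$. In terms of $z_{i+1}$, the
earlier units have matrices of norm at most $\frac14\|Z^{-1}\|\le1$, and the
units of batch $i$ have matrices of norm at most $4\|F\|$. So the property
is preserved. After round $m$ it gives the second inequality.

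Now apply the same sequence to arbitrary contents of norm at most $1$.
Before round $i$, all units of the batches $i,\dots,m$ have received the
same total increment $w_i\in X$. Batch $i$ holds its initial contents plus
$(w_i,\dots,w_i)$. By linearity $\|w_{i+1}-Zw_i\|\le C_3$, with $C_3$
independent of $i$ and $m$. Since $w_1=0$, we get $\|w_i\|\le4C_3$. In each
round, each unit is the target of a bounded number of links from the current
batch. So each round changes each content by a bounded amount, and the first
inequality follows.
\eop

\begin{lemma}\label{erase}
Let $\theta>0$. For all sufficiently large $m$ there is a finite sequence of
steps on $mM$ units that takes any contents $b$ to contents $b^+$ with
\[
\|b^+\|\le\theta\,(\|b\|+\bar e).
\]
Here $\bar e$ is the maximum of $|e_k|$ over the writing times. The estimate
holds for every sequence $(e_k)$, and pauses whose lengths are multiples of
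$2Q$ may be inserted between the steps.
\end{lemma}

{\bf Proof.}
Write the matrix $W$ of Lemma \ref{signed} as a product of $w$ generators.
We carry out each factor on the $mM$ units as follows. If it is the matrix
of a step, we execute this step simultaneously in all units. The terms with
$e_k$ are then the same in all units. If it is the inverse
$I-2f_jU_{s's}$ of a transfer, we make one transfer from the site $s$ of
each unit to the site $s'$ of each {\em other} unit. With $b^{[u]}\in X$
denoting the contents of unit $u$, the site $s'$ of this unit then receives
\[
-2f_j\,b_s^{[u]}+2f_j\sum_{u'}b_s^{[u']}.
\]

In both cases every difference $b^{[u]}-b^{[1]}$ is multiplied exactly by
the given factor. Moreover $\|b\|+\bar e$ is multiplied by at most $C_4m$,
with $C_4$ independent of $m$.

In this way we carry out $W^l$ with $l=\lceil\sqrt m\,\rceil$. Afterwards
the differences have norm at most $2^{1-l}\|b\|$, and the first unit has
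norm at most $(C_4m)^{wl}(\|b\|+\bar e)$. Finally we apply the sequence from
Lemma \ref{common}, in which all links have length $P$. This gives
\[
\|b^+\|\le\Big[C\,(3/4)^m(C_4m)^{wl}+Cm\,2^{1-l}\Big](\|b\|+\bar e).
\]
The bracket tends to zero as $m\to\infty$.
\eop

\section{Exponential stability of system ${\bf S}$ with piecewise constant delay}
\label{piece}

It remains to control lane $0$. We call a lane {\em empty} if all its
contents are zero. Empty lanes allow us to amplify a number faster than the
solutions of (\ref{free}) can grow. Let $\rho$ be as in Lemma \ref{gap}.

\begin{lemma}\label{amplifier}
There are a real number $\sigma$ and an operation of some duration $\tau$,
with links of length $P$ only, such that $|\sigma|>\rho^{\tau+\tau_0}$ and
the following holds. Applied to a site of phase $0$ with content $\xi$ and
to finitely many empty lanes, the operation leaves $\sigma\xi$ in the site
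of phase $0$ of one of these lanes.
\end{lemma}

{\bf Proof.}
Take $m,k$ with $\phi_{m,k}\neq0$, and empty lanes $1,\dots,m$. One link
reads the given site at time $0$ and writes to lane $1$. For $i<m$, links
from lane $i$ write to lane $i+1$ at all times $P,\dots,k$. Put
$z^i_l=\eps_l(b^i_l+b^i_{l-Q})$ for $i\geq1$, and $z^0_0=2\xi$, $z^0_l=0$
for $l\ne0$. By (\ref{link}),
\[
z^i_l+z^i_{l-Q}=f\,\big(z^{i-1}_{l-P}-z^{i-1}_{l-P-Q}\big),\qquad
1\le i\le m,\quad l\le k .
\]
So each lane multiplies the generating function by $\Phi$, up to order $k$.
Hence $z^m_k=2\phi_{m,k}\xi$.

One more link stores $\pm2f\phi_{m,k}\xi$ in an empty lane. Fewer than $Q$
transfers into further empty lanes lead to phase $0$. Thus
$|\sigma|\ge|\phi_{m,k}|/C_5$ and $\tau\le k+C_5$, with $C_5$ independent of
$m$ and $k$. By Lemma \ref{gap} we can choose $m,k$ such that
$|\sigma|>\rho^{\tau+\tau_0}$.
\eop

\begin{lemma}\label{control}
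There are a multiple $T\ge\tau_0+n$ of $2Q$ and a schedule for the times
$0\le k<T$, on lane $0$ and finitely many further lanes, with the following
properties. Broadcasts occur only for $k\ge T-n$, probes occur only for
$k\geq1$, and nothing is read before time $0$. If the further lanes are
initially empty, then $\|R_T\|\le\frac14\|R_0\|$.
\end{lemma}

{\bf Proof.}
The schedule has three stages, whose durations are multiples of $2Q$. We
describe the last one first.

{\em Last stage.}
We broadcast at the times $T-n,\dots,T-1$. Then
$R_T=A^TR_0+\Gamma_0\,(g_{T-n},\dots,g_{T-1})$, where $A^T$ is the $T$th
power of $A$ and $\Gamma_0$ is a fixed triangular matrix with unit diagonal.
Suppose that at the start of this stage $n$ sites of phase $0$ hold
$\xi=(\xi_1,\dots,\xi_n)$. Transfers into empty lanes, completed before time
$T-n-P$, put a fixed non-zero multiple of $\xi_i$ into a site of the phase
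that the $i$th broadcast reads. By (\ref{broadcast}) we obtain
\[
R_T=A^TR_0+\Gamma\xi .
\]
Here $\Gamma$ is invertible, and neither $\Gamma$ nor the duration $\tau_2$
of this stage depends on $T$. It therefore suffices to evaluate at $R_0$
forms that differ from the rows of $-\Gamma^{-1}A^T$ by at most
$\eta=1/(4\|\Gamma\|)$. These rows have norm at most $C_6\rho^T$, with $C_6$
independent of $T$.

{\em First stage.}
Probes at the times $1,\dots,n$ write $\pm e_1,\dots,\pm e_n$ into as many
empty lanes as we wish. By Lemma \ref{observable} we can then apply Lemma
\ref{storage} with $z=R_0$. Let $\sigma,\tau$ be as in Lemma
\ref{amplifier}. We obtain a finite set ${\cal D}$ of forms with two
properties. Every form of norm at most $|\sigma|\eta$ is within distance
$\eta$ of ${\cal D}$, and for each $\psi\in{\cal D}$ some site of phase $-P$
holds $\psi(R_0)/(2f_{-P})$. From now on a single transfer adds $\psi(R_0)$
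to any site of phase $0$. The duration $\tau_1$ of this stage does not
depend on $T$.

{\em Middle stage.}
Let $\ell$ be a form with $\|\ell\|\le\eta|\sigma|^m$. Put
$\ell_0=\sigma^{-m}\ell$ and choose $\psi_1,\dots,\psi_m\in{\cal D}$
successively such that $\ell_i=\sigma\ell_{i-1}-\psi_i$ has norm at most
$\eta$. Then
\[
\Big\|\ell-\sum_{i=1}^m\sigma^{m-i}\psi_i\Big\|=\|\ell_m\|\le\eta .
\]
We evaluate the sum at $R_0$ by Horner's rule. Starting from zero, we
alternately multiply by $\sigma$, using Lemma \ref{amplifier} with new empty
lanes, and add $\psi_i(R_0)$. This takes the time $m(\tau+\tau_0)$. Since the
sites that store ${\cal D}$ are only read, we can treat $n$ forms
simultaneously on disjoint sets of lanes.

The total duration is $T=\tau_1+m(\tau+\tau_0)+\tau_2$. Since
$|\sigma|>\rho^{\tau+\tau_0}$, for large $m$ we have
$C_6\rho^T\le\eta|\sigma|^m$ and $T\ge\tau_0+n$. Then the middle stage
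applies to the rows of $-\Gamma^{-1}A^T$.
\eop

Now we come to the main result.

\begin{theorem}\label{main}
Let $f\in\R\setminus\Z$ and $0<d_1<d_2$. Then there is a periodic piecewise
constant delay $\delta$ with values in $[d_1,d_2]$ for which system
${\bf S}$ is exponentially stable. With the same delay, ${\bf S}$ is
exponentially stable for all gains in a neighbourhood of $f$.
\end{theorem}

{\bf Proof.}
Run the schedule of Lemma \ref{control} with arbitrary initial contents $b$,
and let $b^+$ be the final contents. By linearity there is $K\ge1$ such that
\begin{equation}\label{period}
\|R_T\|\le\tfrac14\|R_0\|+K\|b\|,\qquad
\max\Big\{\|b^+\|,\max_{1\le k<T}|e_k|\Big\}\le K(\|R_0\|+\|b\|).
\end{equation}
If lanes that the schedule does not use are included in $b$, this remains
true with the same $K$.

Apply Lemma \ref{erase} with $\theta=1/(32K^2)$, and with $m$ so large that
$mM$ units contain enough lanes for Lemma \ref{control}. We call $mM$ units
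a {\em bank}. Let $J$ be the number of steps in the erasing sequence. We use
lane $0$ and $J+1$ banks, numbered modulo $J+1$. In the time interval
$[pT,(p+1)T)$, $p=0,1,2,\dots$, the schedule is as follows.
\begin{itemize}
\item Lane $0$ and bank $p$ run the schedule of Lemma \ref{control}.
\item For $i=1,\dots,J$, bank $p-i$ executes step $i$ of the erasing
sequence during $[pT,pT+\tau_0)$.
\end{itemize}
Since $T\ge\tau_0+n$, these steps end before the broadcasts begin. So the
schedule is well defined, and it has period $(J+1)T$. In the $p$th interval
the other banks do not influence lane $0$ or bank $p$, so (\ref{period})
applies.

Consider any solution of (\ref{vector}). Let $b^{(p)}$ be the contents of
bank $p$ at the start of the $p$th interval, and put
\[
u_p=\max\{\|R_{pT}\|,\ 4K\|b^{(p)}\|\},\qquad
\bar u_p=\max\{u_p,\dots,u_{p+J}\}.
\]
The first inequality in (\ref{period}) gives
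$\|R_{(p+J+1)T}\|\le u_{p+J}/2$. By the second, bank $p$ starts the erasing
sequence with contents of norm at most $2Ku_p$, and during this sequence
$\bar e\le2K\bar u_p$. Hence Lemma \ref{erase} yields
\[
4K\|b^{(p+J+1)}\|\le16K^2\theta\,\bar u_p=\bar u_p/2 .
\]
Thus $u_{p+J+1}\le\bar u_p/2$ for all $p\ge0$, and so $u_p\to0$.

In the $p$th interval, $|r_k|$ is at most a constant times $u_p$. In the
intervals $p,\dots,p+J$, the contents of bank $p$ are at most a constant
times $\bar u_p$. Therefore $a_k^i=r_k+\eps_kb^i_k$ tends to zero for all
lanes, and Lemma \ref{reduction} completes the proof.
\eop

\begin{remark}
The proof allows arbitrary initial values in (\ref{vector}). So (\ref{s4})
may be replaced by $v_x(\cdot,L)=g$ with $g\in L^2(0,d_2)$. The decay
estimate then holds with $E(0)+\|g\|_{L^2}^2$ in place of $E(0)$.
\end{remark}

\section{System ${\bf S}$ with integer or rational gain}
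\label{integer}

The assumption $f\notin\Z$ in Theorem \ref{main} is necessary. The same
argument limits the decay rate for many rational gains.

\begin{theorem}\label{obstruction}
Let $f=p/q$ with coprime integers $p$ and $q\ge1$, and assume that $q$ is odd
or $|p|\ge2$. Let $y_0(x)=2x$ and $y_1=0$. Then for every piecewise constant
delay with values in $[d_1,d_2]$ we have
\[
E(t)\ge q^{-2t/d_1}E(0),\qquad t\ge0 .
\]
In particular, if $f$ is an integer, then $E(t)\ge E(0)>0$ for all $t$, and
no such delay stabilizes ${\bf S}$.
\end{theorem}

{\bf Proof.}
We have $a=1$ on $(-2,0)$ and $|a|=1$ on $(0,d_2)$. We claim that for almost
all $t$ there is a polynomial $\pi_t\in\pm1+2x\,\Z[x]$ of degree at most
$\max\{t,0\}/d_1$ with $a(t)=\pi_t(f)$. This is clear for $t<d_2$. The
difference of two such polynomials lies in $2\,\Z[x]$, and
$\delta(t)\ge d_1$. So the claim follows from (\ref{rec}) by induction over
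steps of length $\min\{2,d_1\}$.

By assumption, some prime divides $2p$ but not $q$. If $m$ is the degree of
$\pi_t$, then $q^m\pi_t(p/q)$ is an integer that is congruent to $\pm q^m$
modulo this prime. So it is not zero, and $|a(t)|\ge q^{-m}$. Now
(\ref{energy}) and $E(0)=2$ give the assertion.
\eop

\section{Conclusion}

We have determined the constant gains for which a string with purely delayed
boundary velocity feedback can be exponentially stabilized by the choice of
a piecewise constant delay. They are exactly the non-integer gains, whatever
the interval $[d_1,d_2]$, $0<d_1<d_2$, of admissible delays. The
restrictions that are known for constant delays, namely resonance with the
travel time and a small gain of the right sign, disappear as soon as the
delay may vary by an arbitrarily small amount.

Theorem \ref{main} is an existence result. The construction gives a long
period, short intervals of constancy and possibly a large overshoot, and we
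have not estimated these quantities. The stability is robust with respect to
the gain, but we make no claim of robustness with respect to errors in the
delay or in $L/c$. We do not know for which gains two prescribed values of
the delay suffice, or whether the result extends to strings with variable
coefficients.

\end{document}
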